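\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algcompatible}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\hp}{\hat p}
\newcommand{\hQ}{\hat Q}

\title{A Black-Box Reduction for Scheduling and Rent-or-Buy\\
with Distributional Predictions of Unknown Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui and Dinitz showed that in ski rental one can compete with the optimal
policy for the true distribution, given only a predicted distribution at an
unknown Earth Mover's distance from it. We prove such a guarantee for
\emph{every} policy in two broad classes of problems with $n$ independent
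unknown durations, by a single black-box reduction.

The first class is stochastic scheduling with arbitrary machines, resource
constraints, precedence constraints and release dates, and any monotone
$L$-Lipschitz objective. Any policy for the prediction can be converted into
one whose cost on the truth is larger by at most
$L(\varepsilon s+8\eta/\varepsilon)$. Here $\eta$ is the unknown total error
and $s$ measures the total spread of the predicted job sizes. So approximation
guarantees proved for known distributions survive prediction error. The second
class contains multi-item ski rental and online aggregation with delay. There
the loss is $O(\min\{\sqrt b\max(\eta_j,1),\,b\log b\})$ for each request $j$,
which is the bound known for a single skier.

With many durations, it may also be possible to adapt to the error. For
non-preemptive scheduling on $o(n/\log^2n)$ machines, we give a parameter-free
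version that attains the square-root rate of the known-error setting, up to a
term that vanishes per job. For the second class, a construction from random
codes shows that such adaptation is impossible and that our tradeoff is tight
for arbitrarily large $n$.
\end{abstract}

\section{Introduction}

An algorithm with predictions should profit from a good forecast and degrade
gradually as the forecast gets worse \cite{LV,PSK}. When the unknown quantity
is a duration, such as the length of a season, the size of a job or the arrival
time of a request, the natural forecast is a distribution. Stochastic
optimization has studied for decades what to do when that distribution is
exactly right. Its policies can be fragile, however. A policy learns about a
duration only by waiting, so it may mistake a job that runs slightly late for
one that will run very late.

Cui and Dinitz \cite{CD} showed how to remove this fragility in ski rental.
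Suppose that buying costs $b$ and that the prediction is at Earth Mover's
distance $\eta$ from the truth. Without knowing $\eta$, their algorithm loses
$O(\min\{\sqrt b\max(\eta,1),\,b\log b\})$ against the optimal policy for the
truth. They also showed that the rate $O(\sqrt{b\eta}+\eta)$, which is
attainable when $\eta$ is known \cite{BMM}, cannot be matched. Their algorithm
postpones the best buying day for the prediction by $\sqrt b$ days and then caps
it.

This approach relies on a policy being a single number. With $n$ durations, a
policy is a decision tree of exponential size, and it may react to one late job
by rearranging all the others. The optimal tree is usually out of reach, so the
policy in hand is an approximation algorithm or a heuristic, with no structure
that we can count on. Existing repairs in scheduling are tailored to particular
policies, notably the Gittins policy on one machine \cite{MNPZ,GGO}. Is there
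one repair that works for all policies?

We show that there is, and that its loss is a sum of $n$ ski-rental losses, one
for each duration. We leave the policy unchanged and control only what it is
told about the durations. We then study a question that has no analogue for one
skier: can the error be estimated from some durations in time to protect the
others? The answer is yes for non-preemptive scheduling with few machines, and
no for general problems in which all the durations run at once.

\section{Our results and contributions}

\subsection{Problem setup and definitions}

There are $n$ independent durations $T_1,\dots,T_n\in[N]$ with unknown law
$p=p_1\times\dots\times p_n$, called the \emph{truth}. We are given a
\emph{prediction} $\hp=\hp_1\times\dots\times\hp_n$. Let $Q_j(x)$ and
$\hQ_j(x)$ be the mass that $p_j$ and $\hp_j$ put above $x$. The Earth Mover's
(Wasserstein-1) errors are
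\[
\eta_j=EMD(p_j,\hp_j)=\sum_{x=1}^{N-1}|Q_j(x)-\hQ_j(x)|,
\qquad \eta=\sum_j\eta_j .
\]
Summation by parts gives, for every function $G$ on $[N]$,
\begin{equation}\label{eq:parts}
\E_{p_j}G-\E_{\hp_j}G=\sum_{x=1}^{N-1}\bigl(G(x+1)-G(x)\bigr)
\bigl(Q_j(x)-\hQ_j(x)\bigr).
\end{equation}

\paragraph{Scheduling problems.}
Here $T_j$ is the size of job $j$, and it is learned only when the job
completes. Time is continuous. A \emph{configuration} assigns some of the jobs
to machines. The family of allowed configurations is arbitrary, provided that it
is closed under removing jobs. Job $j$ is processed at rate $v_{ij}$ on machine
$i$, and time is scaled so that every allowed rate is at least $1$. There may be
release dates and precedence constraints. Any job may be \emph{non-preemptive},
meaning that once started it keeps its machine until it completes. A policy
switches among allowed configurations, finitely many times, based on what it has
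seen.

The cost is a nonnegative, nondecreasing function $f$ of the vector $C$ of
completion times, with $f(C+d\one)\le f(C)+Ld$ for all $d\ge0$. Makespan has
$L=1$. Weighted completion time, flow time and tardiness have $L$ equal to the
total weight. The model covers identical and unrelated machines, job shops, and
resource-constrained project scheduling.

We use two parameters of a distribution $q$ on $[N]$. Let $T\sim q$ and let
$t_0$ be the smallest point in the support. Let $r_q(x)=\E[T-x\mid T>x]$, with
$r_q(x)=1$ if $\Pr[T>x]=0$. Define
\[
s(q)=\E\max_{t_0\le x<T}r_q(x),\qquad
\Delta(q)=\max\Bigl\{1,\ \max_{x\ge t_0}r_q(x)/x\Bigr\},
\]
where an empty maximum is $0$. We call $s(q)$ the \emph{spread}. It is $0$ for a
point mass and is always at most $N$. Moreover,
\begin{equation}\label{eq:doob}
s(q)\le 2\,(\E T^2)^{1/2}.
\end{equation}
This is Doob's $L^2$ inequality, since on the event $T>x$ the martingale
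$\E[T\mid\min(T,x+1)]$ is at least $r_q(x)$. If $q$ is supported on
$[t_0,Kt_0]$, then $\Delta(q)\le K$. For a product we write
$s(p)=\sum_js(p_j)$ and $\Delta(p)=\max_j\Delta(p_j)$.

\paragraph{Rent-or-serve problems.}
Here there are $n$ requests, and time is measured in days. At the end of day $t$
we learn which $j$ have $T_j=t$. Each day we take an action from an arbitrary
set that includes idling. The nonnegative price paid that day, and the set of
requests \emph{served} that day, are arbitrary functions of the sequence of
actions so far. The only restriction is that initial idle days cost nothing,
serve nothing, and do not affect these functions later.

A \emph{continuing} request pays rent $1$ on each of the days $1,\dots,T_j$ on
which it is not served. An \emph{arriving} request appears on day $T_j+1$, and
pays rent $1$ per day until the first day from then on when it is served. Any
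request can be \emph{bought out} for $b\ge1$, after which it pays no rent.

Ski rental is the case of one continuing request. Other examples are ski rental
with many items, bundles and leases, as well as TCP acknowledgement, joint
replenishment and multi-level aggregation with labeled requests, where $b$
bounds the price of serving one request alone.

\paragraph{Benchmark: the optimal policy for the truth.}
As in \cite{CD}, we write $c(\pi_q)$ for the expected cost of a policy $\pi$
when the durations have law $q$, and $c(OPT_q)$ for its infimum over all
policies. A policy is a \emph{$\rho$-approximation for $\hp$} if
$c(\pi_{\hp})\le\rho\,c(OPT_{\hp})$. The \emph{loss} of $ALG$ is
$c(ALG_p)-c(OPT_p)$, and its \emph{consistency} is its loss when $p=\hp$.

Independence is needed for this benchmark to be attainable. Take two skiers,
with $T_1$ uniform on $\{1,2\}$ and $T_2$ uniform on $\{b/2,2b\}$. There are two
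joint laws in which $T_1$ determines $T_2$, and each has optimal cost
$3b/4+O(1)$. Their average is the product law, under which every policy pays at
least $b$. So every algorithm loses $\Omega(b)$ on one of them, even though it
knows the marginals exactly.

\subsection{Our results}

\paragraph{Main upper bound.}
Our main theorem makes any scheduling policy tolerate prediction error.

\begin{restatable}{thm}{mainthm}\label{thm:main}
For every scheduling problem, prediction $\hp$, policy $\pi$ and
$\varepsilon\in(0,1]$, there is a randomized policy $ALG$ such that, for every
truth $p$,
\[
c(ALG_p)\le c(\pi_{\hp})+L\bigl(\varepsilon\,s(\hp)+8\eta/\varepsilon\bigr).
\]
If $f(\alpha C)\le\alpha f(C)$ for all $\alpha\ge1$, there is also one with
\[
c(ALG_p)\le e^{\varepsilon}c(\pi_{\hp})+7L\,\Delta(\hp)\,\eta/\varepsilon .
\]
\end{restatable}

Neither bound depends on $N$ or on the range of the cost. The second bound
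applies to makespan and weighted completion time. It is the more useful one when
there are many machines, since $L\,s(\hp)$ can then be much larger than the
optimal cost.

All our algorithms use $\pi$ only by running it on durations in the support of
$\hp$. If its cost lies in $[0,M]$, they can be implemented with
$\mathrm{poly}(n,N,M/\xi)$ runs of $\pi$, at an extra additive loss of $\xi$.

Applying Theorem~\ref{thm:main} a second time, with $p$ and $\hp$ exchanged,
gives guarantees against our benchmark.

\begin{corollary}\label{cor:opt}
Let $s=\max\{s(p),s(\hp)\}$ and $\Delta=\max\{\Delta(p),\Delta(\hp)\}$. If $\pi$
is a $\rho$-approximation for $\hp$, then the two policies of
Theorem~\ref{thm:main} have expected cost at most
\[
\rho\,c(OPT_p)+O\bigl(\rho L(\varepsilon s+\eta/\varepsilon)\bigr)
\quad\text{and}\quad
e^{2\varepsilon}\rho\,c(OPT_p)+O(\rho L\Delta\eta/\varepsilon),
\]
respectively. Also, $|c(OPT_p)-c(OPT_{\hp})|=O\bigl(L(\sqrt{s\eta}+\eta)\bigr)$.
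\end{corollary}

\begin{corollary}\label{cor:samples}
Let each $\hp_j$ be the empirical distribution of $k$ independent samples from
$p_j$, and let $\pi$ be a $\rho$-approximation for $\hp$. Then $\pi$ can be
converted into a policy whose expected cost, averaged over the samples, is at
most $\rho\,c(OPT_p)+O\bigl(\rho Lk^{-1/4}\sum_j(\E T_j^3)^{1/3}\bigr)$.
\end{corollary}

For example, consider makespan on $m$ unit-speed machines with arbitrary
precedence and resource constraints, so that $c(OPT_p)\ge\sum_j\E T_j/m$. If
$\E T_j^3=O((\E T_j)^3)$, then $O((m/\varepsilon)^4)$ samples per job give a
$(1+\varepsilon)\rho$-approximation, however many jobs there are.

\paragraph{Many skiers.}
When there is a buy-out price, we also get a bound that holds for every error.

\begin{restatable}{thm}{rentthm}\label{thm:rent}
For every rent-or-serve problem, prediction $\hp$, policy $\pi$ and integer
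$1\le\delta\le b$, there is a randomized policy $ALG$ such that, for every truth
$p$,
\[
c(ALG_p)\le c(\pi_{\hp})+O(\mathcal B),\qquad
\mathcal B=\sum_{j}\min\Bigl\{\delta+\frac{b\eta_j}{\delta},\
b\log\frac{2b}{\delta}\Bigr\}.
\]
If $\pi$ is a $\rho$-approximation for $\hp$, then
$c(ALG_p)\le\rho\,c(OPT_p)+O(\rho\mathcal B)$.
\end{restatable}

For $\delta=\lfloor\sqrt b\rfloor$, each term of $\mathcal B$ is the bound of
\cite[Theorem~1]{CD}, which is attained there deterministically for ski rental.
So arbitrary interactions between requests cost only a constant factor. In
particular, a wildly wrong prediction for one request adds only $O(b\log b)$,
however much $\pi$ relies on that request.

\paragraph{Adapting to the error.}
The best $\varepsilon$ in Theorem~\ref{thm:main} depends on $\eta$. When few
jobs are in progress at any time, the algorithm can tune it online.

\begin{restatable}{thm}{tunethm}\label{thm:tune}
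Suppose that all jobs are non-preemptive and that at most $m\le n$ can run at
once. For every $\hp$ and $\pi$ there is a randomized policy $ALG$ such that,
for every truth $p$,
\[
c(ALG_p)\le c(\pi_{\hp})+O(L\mathcal B'),\qquad
\mathcal B'=\sqrt{nN\eta}+N\sqrt{nm}\,\log(2n).
\]
If $\pi$ is a $\rho$-approximation for $\hp$, then
$c(ALG_p)\le\rho\,c(OPT_p)+O(\rho L\mathcal B')$.
\end{restatable}

The first term of $\mathcal B'$ is what Theorem~\ref{thm:main} gives with
$s\le nN$ and the best $\varepsilon$ in hindsight. Per job it is
$\sqrt{N\eta/n}$, which has the form of the known-error rate for ski rental
\cite{BMM}. The second term is $o(N)$ per job whenever $m=o(n/\log^2n)$.

\paragraph{Lower bounds.}
The tradeoff between $\varepsilon s$ and $\eta/\varepsilon$ in
Theorem~\ref{thm:main} is optimal, already for two jobs (take
$\varepsilon=\delta/K$ below). The proof is in Appendix~\ref{app:two}.

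\begin{thm}\label{thm:two}
For all integers $1\le\delta\le K/120$, there is a prediction with
$s(\hp)=\Theta(K)$, for preemptive total completion time with two jobs on one
machine, such that every algorithm with consistency at most $\delta$ loses at
least $K/8$ on some truth with $\eta\le5\delta$.
\end{thm}

For one request, the consistency and robustness in Theorem~\ref{thm:rent} at
$\delta=\lfloor\sqrt b\rfloor$ are optimal by \cite{CD}. One might hope to do
better with many requests, since an error that affects all of them ought to be
noticed, as in Theorem~\ref{thm:tune}. Our last result shows that it may be
noticed too late.

\begin{restatable}{thm}{codethm}\label{thm:code}
There are constants $c_0,C_0>0$ such that the following holds for all integers
$1\le\delta\le c_0b$ and $n\ge C_0\log b$. There is a rent-or-serve problem with
$n$ requests, and a prediction, such that every randomized algorithm with
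consistency at most $\delta n$ loses at least $c_0bn$ on some truth with
$\eta_j\le C_0\delta$ for all $j$.
\end{restatable}

This matches the term $\sum_jb\eta_j/\delta$. Taking $\delta/b$ to be a small
constant, it also rules out a loss of $O(\sqrt{nb\eta})+o(nb)$, as $n\to\infty$,
for general rent-or-serve problems.

\paragraph{Techniques.}
We run $\pi$ in a simulation that lags slightly behind reality, and we decide
when to tell it that each duration has ended. Reporting rounded durations is not
enough. Rounding makes each report nearly right in total variation, but the cost
of $\pi$ is an arbitrary function of the reports, so one wrong report can do
unbounded damage.

We therefore compute the \emph{stake} of each report, which is its effect on the
predicted final cost of $\pi$. When the stake exceeds the expected price of a
false report, we tell $\pi$ whatever is better for it. This price depends on the
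lookahead in a way that makes the remaining stakes telescope, however large the
hazard rates are. As a result, the cost attributed to duration $j$ is bounded by
a function of $T_j$ that has mean zero under $\hp_j$ and has controlled
increments. This holds for every outcome of the other durations, so the losses
add.

\subsection{Related work}

Purohit, Svitkina and Kumar \cite{PSK} studied point predictions for ski rental
and for single-machine scheduling. Besbes, Ma and Mouchtaki \cite{BMM} treated
ski rental with a known Wasserstein error and asked what is possible when it is
unknown. Our model, our benchmark and the idea of delaying the policy come from
\cite{BMM,CD}.

M\"ohring, Radermacher and Weiss \cite{MRW} developed the general theory of
scheduling policies and observed that policies can be unstable under small
changes of the distributions. The closest quantitative result is the Robust
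Gittins policy of Moseley, Newman, Pruhs and Zhou \cite{MNPZ}. It is an
$\alpha^6$-approximation for total completion time on one machine when the tails
agree up to a known factor $\alpha$, in a multiplicative sense. Gast, Gaujal and
Obrecht \cite{GGO} and Ramakrishna, Harlev and Scully \cite{RHS} learn Gittins
policies from samples in the M/G/1 queue. We know of no earlier bound for
arbitrary policies in general scheduling environments with additive Earth Mover's
error. The generic sample bounds for product distributions \cite{GHTZ} grow with
$n$, unlike the one obtained from Corollary~\ref{cor:samples}.

Inaccurate priors have also been studied for prophet inequalities \cite{DK} and
auctions \cite{BCD}, where each value is revealed all at once. We borrow
randomly shifted grids, with resampling inside a cell, from Brustle, Cai and
Daskalakis \cite{BCD}. Steering a process by its conditional expected outcome is
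the idea behind rollout algorithms \cite{BC} and the online tampering of
Etesami, Mahloujifar and Mahmoody \cite{EMM}. The proof of
Theorem~\ref{thm:tune} uses Blackwell's quadratic potential \cite{Bl}, and the
proof of Theorem~\ref{thm:code} uses the soft-covering phenomenon of Wyner
\cite{Wy}. Our main new ingredient is the threshold rule for durations that are
revealed gradually and concurrently, together with its analysis in
Lemma~\ref{lem:clock}.

\section{Main algorithm}\label{sec:relay}

We first work in an abstract setting. A deterministic \emph{controller}
repeatedly chooses one of $n$ \emph{clocks} that has not stopped, and
\emph{ticks} it. Each tick is answered by a report, either \emph{stop} or
\emph{continue}. Let $S_j$ be the index of the tick of clock $j$ at which it
stops. When all clocks have stopped, the controller pays $F$, an arbitrary real
function of the transcript. For a partial transcript $\tau$, let $V(\tau)$ be
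the expectation of $F$ when $S\sim\hp$, conditioned on $S$ being consistent with
$\tau$.

In our applications the controller is $\pi$ with its random seed fixed.
Averaging over the seed turns $V(\emptyset)$ into $c(\pi_{\hp})$.

Our algorithm, the \emph{relay}, chooses the reports. We describe how it treats
one clock and drop the index $j$. The clock has a set $X\subseteq[N]$ of
\emph{checkpoints}, with $N\in X$. Let $\bar a$ be the smallest checkpoint that
is at least $a$. Consecutive points $x<x'$ of $\{0\}\cup X$ bound a \emph{cell}
$(x,x']$, which is \emph{null} if $\hp$ gives it no mass. At tick $a$, the relay
may ask whether $T\le\bar a$. Given parameters $b,\lambda\ge0$, it pays the
\emph{mismatch cost} $\mis(T,S)$, where
\[
\mis(t,u)=b\,\one[\bar t\ne\bar u]+\lambda\,(t-\bar u)_+ .
\]
Let $\nu(x)=b+\lambda r_{\hp}(x)$. With $\hat T\sim\hp$, the function
$\nu(x)\hQ(x)=b\hQ(x)+\lambda\E(\hat T-x)_+$ is nonincreasing in $x$.

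Let $h(a)=\hp(a)/\hQ(a-1)$ be the predicted hazard rate, with $h(a)=0$ beyond
the support. Call tick $a$ \emph{uncertain} if $0<h(a)<1$. At an uncertain tick
with transcript $\tau$, the \emph{stake} and the \emph{threshold} are
\[
\beta(a)=V(\tau,\text{continue})-V(\tau,\text{stop}),\qquad
\theta(a)=\frac{\nu(\bar a)\,\hQ(\bar a)}{\hQ(a)} .
\]
The threshold equals $\E[\mis(\hat T,a)\mid\hat T>a]$, the predicted price of
reporting a stop too early. Every clock starts out \emph{attached}.

\begin{algorithm}[h]
\caption{The relay: answering tick $a$ of a clock}\label{alg:relay}
\begin{algorithmic}[1]
\IF{the tick is not uncertain, or the clock is detached}
  \STATE Report stop with probability $h(a)$, and continue otherwise.
\ELSIF{$\beta(a)>\theta(a)$}
  \STATE Report stop.
\ELSIF{$T\le\bar a$ and a coin of bias $\hp(a)/(\hQ(a-1)-\hQ(\bar a))$ lands heads}
  \STATE If $\beta(a)\ge-\theta(a)$, report stop. Otherwise report continue and detach the clock.
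\ELSE
  \STATE Report continue.
\ENDIF
\end{algorithmic}
\end{algorithm}

Every transcript produced by the relay has positive probability under $\hp$, so
$V$ is always defined. Let $\gamma(a)$ be $\beta(a)$ clipped to the interval
$[-\theta(a),\theta(a)]$, with $\gamma(a)=0$ if the tick is not uncertain. Call
a tick \emph{attached} if the clock is attached when the tick begins. The
\emph{charge} of the clock is
\[
H=\sum_{\text{attached ticks }a}\gamma(a)\bigl(h(a)-\one[S=a]\bigr)+\mis(T,S).
\]
We first show that the charges account for the whole loss.

\begin{lemma}\label{lem:decomp}
$\E\bigl[F+\sum_j\mis_j(T_j,S_j)\bigr]\le V(\emptyset)+\sum_j\E H_j$.
\end{lemma}

\begin{proof}
The difference $F-V(\emptyset)$ is the sum of the changes in $V$, and only
uncertain ticks change $V$. At such a tick
$V(\tau)=hV(\tau,\text{stop})+(1-h)V(\tau,\text{continue})$, so the change is
$\beta(h-z)$, where $z$ indicates a stop. At a detached tick this has
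conditional mean zero. At an attached tick, $z=1$ if $\beta>\theta$, and $z=0$
if $\beta<-\theta$. Hence $\beta(h-z)\le\gamma(h-z)$.
\end{proof}

Next we show that the thresholds telescope over a cell.

\begin{lemma}\label{lem:cell}
Let $I=(x,x']$ be a non-null cell and let $\sigma_I=\hQ(x')/\hQ(x)$. Then
$\sum_{a\in I}|\gamma(a)|h(a)\le(1-\sigma_I)\,\nu(x')$.
\end{lemma}

\begin{proof}
If $\hQ(x')=0$, then $\gamma$ vanishes on $I$. Otherwise
$|\gamma(a)|h(a)\le\nu(x')\hQ(x')\bigl(1/\hQ(a)-1/\hQ(a-1)\bigr)$, and we sum
this over $a\in I$.
\end{proof}

We will use random checkpoints. The \emph{private data} of clock $j$ consist of
$T_j$, the coins that the relay uses for $j$, and the randomness used to draw
$X_j$. The set $X_j$ is drawn at the first tick of $j$. Its distribution may
depend on the transcript and on the private data of clocks that have already
stopped. Let $\mathcal R_j$ denote all randomness other than the private data of
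$j$. Everything the relay does before the first tick of $j$ is determined by
$\mathcal R_j$.

\begin{lemma}\label{lem:clock}
For every clock $j$,
\[
\E[H_j\mid\mathcal R_j,X_j]\le\lambda\eta_j
+6\sum_{x\in X_j}\nu_j(x)\,|Q_j(x)-\hQ_j(x)| .
\]
\end{lemma}

\begin{proof}
Fix $\mathcal R_j$ and $X_j$, and drop the index $j$. Then $T$ still has its
true law. Until this clock stops, the controller and the other clocks are
affected by it only through its reports, all of which are ``continue''. So the
run agrees with the fixed run in which this clock is told to continue whenever
$h(a)<1$. That run defines numbers $\beta(a)$ and $\gamma(a)$ that do not depend
on $T$ or on the coins of this clock. The rest of the proof holds for any such
numbers.

Let $\kappa$ be the first $a$ such that $h(a)=1$, or $a$ is uncertain and
$\beta(a)>\theta(a)$. Toss the coins of line~5 in advance, one for each point in
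the support of $\hp$. Let $Y$ be the first support point $a$ such that
$T\le\bar a$ and its coin lands heads. Given $T=t$, the law of $Y$ is $\hp$
conditioned on the first non-null cell whose right end is at least $t$. If there
is no such cell, then $Y=\infty$. The attached ticks are those with
$a\le\min(Y,\kappa)$. Define
\begin{align*}
\phi(y)&=\sum_{a\le y,\ a<\kappa}\gamma(a)\bigl(h(a)-\one[y=a]\bigr), &
\omega&=\frac{\nu(\bar\kappa)\hQ(\bar\kappa)}{\hQ(\kappa-1)},\\
g(t)&=\E\bigl[\phi(Y)-\omega\one[Y\ge\kappa]\bigm|T=t\bigr], &
\psi(t)&=\one[t>\bar\kappa]\bigl(b+\lambda(t-\bar\kappa)\bigr).
\end{align*}
Let $\chi(t)=b$ if $t$ lies in a null cell, and $\chi(t)=0$ otherwise. Put
$G=g+\psi+\chi$.

\emph{Step 1: $\E[H\mid T=t]\le G(t)$.} We condition on $Y$ and consider three
cases.
\begin{itemize}
\item Suppose that $Y<\kappa$ and $\beta(Y)\ge-\theta(Y)$. Then $S=Y$ and
$t\le\bar Y$, so $H=\phi(Y)+\chi(t)$.
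\item Suppose that $Y<\kappa$ and $\beta(Y)<-\theta(Y)$. Then
$\gamma(Y)=-\theta(Y)$ and the clock detaches, so
$H=\phi(Y)-\theta(Y)+\mis(t,S)$, where $S$ has law $\hp$ conditioned on
exceeding $Y$. Since $t\le\bar Y\le\bar S$, the expected mismatch cost is at
most $\chi(t)+b\hQ(\bar Y)/\hQ(Y)\le\chi(t)+\theta(Y)$.
\item Suppose that $Y\ge\kappa$. Then $S=\kappa$. We have
$\gamma(\kappa)(1-h(\kappa))=\omega$, where both sides are $0$ if $h(\kappa)=1$.
So $H=\phi(Y)-\omega+\mis(t,\kappa)$. If $t$ lies in an earlier cell than
$\kappa$, that cell is null, because $Y\ge\kappa$. Hence
$\mis(t,\kappa)\le\psi(t)+\chi(t)$.
\end{itemize}

\emph{Step 2: $\E_{\hp}G=0$.} If $T\sim\hp$, then $Y\sim\hp$ and $\chi(T)=0$.
Term $a$ of $\phi(Y)$ has mean $\gamma(a)(h(a)\hQ(a-1)-\hp(a))=0$. Also,
$\omega\Pr[Y\ge\kappa]=\nu(\bar\kappa)\hQ(\bar\kappa)=\E\psi(T)$.

\emph{Step 3: $|G(x+1)-G(x)|\le\lambda+6\nu(x)\one[x\in X]$.} The function
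$\psi+\chi$ changes by at most $\lambda+2b$ at a checkpoint, and by at most
$\lambda$ elsewhere. The function $g$ has a constant value $g_I$ on each cell
$I$, and it changes only at the right end of a non-null cell. Since $b\le\nu$,
it suffices to bound each such change by $4\nu$.

Let $A_0(x)=\sum_{a\le x,\,a<\kappa}\gamma(a)h(a)$ and
$A(x)=A_0(x)-\omega\one[\kappa\le x]$. We claim that every non-null cell
$I=(x,x']$, with $\sigma=\sigma_I$, satisfies
\begin{equation}\label{eq:ends}
|g_I-A(x)|\le2\sigma\nu(x'),\qquad |g_I-A(x')|\le2\nu(x').
\end{equation}
Let $D=A_0(x')-A_0(x)$, so that $|D|\le(1-\sigma)\nu(x')$ by
Lemma~\ref{lem:cell}. Draw $Y$ from $\hp$ conditioned on $Y>x$. The terms of
$\phi(Y)$ with $a\in I$ have total mean zero, and they sum to $D$ on the event
$Y>x'$, which has probability $\sigma$. Therefore
\[
\E[\phi(Y)\mid Y\in I]=A_0(x)-\frac{\sigma D}{1-\sigma}
=A_0(x')-\frac{D}{1-\sigma}.
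\]
This is within $\sigma\nu(x')$ of $A_0(x)$, and within $\nu(x')$ of $A_0(x')$.
If $\kappa\notin I$, the terms involving $\omega$ in $g_I$, $A(x)$ and $A(x')$
are equal. If $\kappa\in I$, then $\omega\le\nu(x')$ and
\[
\omega\Pr[Y\ge\kappa\mid Y\in I]
=\omega\,\frac{\hQ(\kappa-1)-\hQ(x')}{\hQ(x)-\hQ(x')}
\le\omega\,\frac{\hQ(\kappa-1)}{\hQ(x)}=\sigma\nu(x').
\]
This proves \eqref{eq:ends}.

Now suppose that $x'<N$. If no non-null cell follows $I$, then $g(x'+1)=A(x')$.
Otherwise let $J=(y,y']$ be the next one. Then $g(x'+1)=g_J$, $A(y)=A(x')$ and
$\hQ(y)=\hQ(x')$. By \eqref{eq:ends} and the monotonicity of $\nu\hQ$,
\[
|g_J-A(x')|\le2\nu(y')\hQ(y')/\hQ(x')\le2\nu(x').
\]
In both cases $|g(x'+1)-g(x')|\le4\nu(x')$, which completes Step~3.

The lemma follows by substituting the three steps into \eqref{eq:parts}.
\end{proof}

Two of our applications use $\lambda=0$ and the following
\emph{$\varepsilon$-grid}, for $\varepsilon\in(0,1]$. Let
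$\delta=\lceil\varepsilon b\rceil$, choose $u\in[\delta]$ uniformly, and let
$\Lambda=\{u,u+\delta,\dots\}\cap[N]$. Let $U$ be the smallest
$x\in\{0\}\cup\Lambda\cup\{N\}$ with $\hQ(x)\le\varepsilon$. The checkpoints are
$N$ and the points of $\Lambda$ that are at most $U$. The cutoff $U$ plays the
same role as the truncation in \cite{CD}.

\begin{lemma}\label{lem:grid}
Suppose that clock $j$ uses an $\varepsilon$-grid, where $\varepsilon$ is
determined by $\mathcal R_j$. Let $H_j^+=H_j+b\one[T_j>U_j]$. Then
\[
\E[H_j^+\mid\mathcal R_j]\le\varepsilon b+7\eta_j/\varepsilon,
\qquad\text{and always}\qquad
|H_j^+|\le b\bigl(4+\ln(1/\varepsilon)\bigr).
\]
If $\varepsilon=1$, then $H_j^+=b$.
\end{lemma}

\begin{proof}
Here $\nu=b$. The sum $\Sigma=\sum_{x\in\Lambda}|Q(x)-\hQ(x)|$ has mean
$\eta_j/\delta\le\eta_j/(\varepsilon b)$. Since $Q$ and $\hQ$ agree at $0$ and
at $N$, we have $Q(U)\le\varepsilon+\Sigma$. The first bound now follows from
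Lemma~\ref{lem:clock}.

For the second bound, note that $\gamma(a)=0$ for $a>U$, because $\bar a=N$. The
cells up to $U$, other than the last one, satisfy
$\sum_I(1-\sigma_I)\le\sum_I\ln(1/\sigma_I)\le\ln(1/\varepsilon)$. So
Lemma~\ref{lem:cell} gives
$\sum_a|\gamma(a)|h(a)\le b(1+\ln(1/\varepsilon))$. The three remaining terms of
$H^+$, coming from the stop, the mismatch and the event $T>U$, are each at most
$b$ in absolute value.

If $\varepsilon=1$, then $U=0$ and there is only one cell, so $H=0$.
\end{proof}

\paragraph{Running time.}
Suppose that $F\in[0,M]$. We can estimate each value of $V$ by running the
controller on $k$ independent samples from $\hp$, conditioned on the transcript.
Each stake then has expected absolute error at most $M/\sqrt k$. Use these
estimates in the relay and in the definition of $\gamma$. There are at most $nN$
ticks, so Lemma~\ref{lem:decomp} gains an additive term $nNM/\sqrt k$, which is
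at most $\xi$ for $k\ge(nNM/\xi)^2$. The other lemmas hold for arbitrary stakes,
with the sampling randomness included in $\mathcal R_j$.

\section{Scheduling}

We simulate $\pi$ on a \emph{virtual} instance. Clock $j$ ticks whenever the
virtual work done on job $j$ reaches a positive integer, and simultaneous ticks
are handled in order of index. A stop means that the virtual job completes. The
controller's cost $F$ is $f$ applied to the virtual completion times.

The real schedule uses the virtual configuration, with the jobs that have really
completed removed. Virtual time advances at rate $1/\alpha$, for a parameter
$\alpha\ge1$, except during \emph{pauses}. In a pause, virtual time is frozen
and the real schedule keeps the configuration that was in force just before. We
pause on behalf of job $j$ in two situations.
\begin{itemize}
\item Before answering a tick $a$ in the support of $\hp_j$, we pause until job
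$j$ has completed or has received $\bar a$ units of real work. This tells the
relay whether $T_j\le\bar a$.
\item After reporting a stop, we pause until job $j$ has completed.
\end{itemize}
The relay ignores anything else that is learned during a pause.

\begin{lemma}\label{lem:sim}
The real schedule is feasible. Let
$D_j(t)=\max_a\,(\min(t,\bar a)-\alpha a)_+$, where $a$ ranges over the support
of $\hp_j$. Each real completion time is at most $\alpha$ times the virtual one,
plus $\sum_j\bigl(D_j(T_j)+(T_j-\bar S_j)_+\bigr)$.
\end{lemma}

\begin{proof}
Each real configuration is obtained from an allowed one by removing jobs. Real
time is never behind virtual time, so release dates are respected. A real job
completes before the simulation moves past its virtual completion. So precedence
constraints are respected, and no non-preemptive job is interrupted.

It remains to bound the total length of the pauses. Job $j$ is running at each
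of its ticks, so it runs at rate at least $1$ during its own pauses. While it is
unfinished, its real work is therefore at least $\alpha$ times its virtual work,
plus the total length of its pauses so far. Hence its pauses of the first kind
total at most $D_j(T_j)$. After the one at tick $S_j$, at most
$(T_j-\bar S_j)_+$ work remains.
\end{proof}

\mainthm*

\begin{proof}
Scale $f$ so that $L=1$, and run the relay with $b=0$ and $\lambda=1$. Consider
one job. Write $r=r_{\hp_j}$, so that $\nu=r$, and let $t_0$ be the smallest
point in the support of $\hp_j$.

Given weights $w(x)>0$ for $t_0\le x<N$, lay half-open intervals of these
lengths end to end. Choose $u\in[0,1)$ uniformly, and make $x$ a checkpoint if
its interval meets $u+\mathbb Z$. The only other checkpoint is $N$. Then
$\Pr[x\in X]\le w(x)$, and every run of consecutive non-checkpoints in $[t_0,N)$
has total weight less than $1$.

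For the first bound, take $\alpha=1$ and $w(x)=1/(\varepsilon r(x))$.
Lemma~\ref{lem:clock} gives $\E H_j\le\eta_j+6\eta_j/\varepsilon$. For
$a\ge t_0$, the integers $a,\dots,\min(t,\bar a)-1$ are consecutive
non-checkpoints, so $D_j(t)\le\varepsilon\max_{t_0\le x<t}r(x)$. Thus
$\E_{\hp_j}D_j\le\varepsilon s(\hp_j)$. Since $D_j$ is $1$-Lipschitz,
\eqref{eq:parts} gives $\E_{p_j}D_j\le\varepsilon s(\hp_j)+\eta_j$. By
Lemmas~\ref{lem:sim} and~\ref{lem:decomp},
\[
c(ALG_p)\le\E\Bigl[F+\sum_j\mis_j(T_j,S_j)+\sum_jD_j(T_j)\Bigr]
\le c(\pi_{\hp})+\varepsilon s(\hp)+2\eta+6\eta/\varepsilon .
\]

For the second bound, take $\alpha=e^\varepsilon$ and $w(x)=1/(\varepsilon x)$,
and let the controller's cost be $\alpha F$ in place of $F$. For $a\ge t_0$ we
have $\ln(\bar a/a)\le\sum_{x=a}^{\bar a-1}1/x<\varepsilon$, so $D_j=0$. The
real cost is therefore at most $\alpha F+\sum_j\mis_j(T_j,S_j)$.
Lemma~\ref{lem:clock} gives
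$\E H_j\le\eta_j+6\Delta(\hp)\eta_j/\varepsilon$, and Lemma~\ref{lem:decomp}
finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Apply Theorem~\ref{thm:main} with $p$ as the prediction, $\hp$ as the truth, and
policies arbitrarily close to optimal for $p$. This gives
\[
c(OPT_{\hp})\le c(OPT_p)+L(\varepsilon s+8\eta/\varepsilon),
\]
and in the second case
$c(OPT_{\hp})\le e^\varepsilon c(OPT_p)+7L\Delta\eta/\varepsilon$. Combine these
with $c(\pi_{\hp})\le\rho\,c(OPT_{\hp})$. For the last claim, optimize
$\varepsilon\in(0,1]$ and use the symmetry between $p$ and $\hp$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Let $\mu_j=(\E T_j^3)^{1/3}$. Over the choice of samples, $\hQ_j(x)$ has mean
$Q_j(x)$ and variance at most $Q_j(x)/k$. By Markov's inequality,
\[
\E\eta_j\le\sum_x\sqrt{Q_j(x)/k}
\le k^{-1/2}\int_0^\infty\min\{1,(\mu_j/u)^{3/2}\}\,du=3\mu_jk^{-1/2}.
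\]
By \eqref{eq:doob} and Jensen's inequality, both $s(p_j)$ and $\E s(\hp_j)$ are
at most $2\mu_j$. Apply Corollary~\ref{cor:opt} with $\varepsilon=k^{-1/4}$.
\end{proof}

\section{Rent-or-serve problems}

Here time cannot be paused, so we obtain the lookahead by starting late.

\rentthm*

\begin{proof}
Simulate $\pi$ on a virtual instance with durations $S_j$, and let $F$ be its
virtual cost. Every clock that has not stopped ticks at the end of each virtual
day. Run the relay with $\lambda=0$ and $\varepsilon$-grids, where
$\varepsilon=\delta/b$.

In reality, idle for $\delta$ days. On day $t+\delta$, copy the action and the
buy-outs of virtual day $t$. Tick $a$ is answered at the end of real day
$a+\delta$. By then we know whether $T_j\le\bar a$, since either
$\bar a<a+\delta$ or $\bar a=N$.

The \emph{excess} of a request is its real rent so far minus its virtual rent so
far. We add one rule: buy out a request as soon as its excess reaches $2\delta$.
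We claim that this rule never fires if $T_j\le U_j$ and $\bar T_j=\bar S_j$. In
that case $|T_j-S_j|<\delta$.

If $j$ is continuing and pays rent on real day $t+\delta$ with $t\ge1$, then
$t\le S_j$, so it also pays on virtual day $t$. Its excess is thus at most
$\delta$. If $j$ is arriving, it pays at most $S_j+\delta-T_j<2\delta$ up to
real day $S_j+\delta$, and it has appeared by that day. If it pays on a real day
$t+\delta$ with $t>S_j$, then it was not served on the virtual days
$S_j+1,\dots,t$ and has not been bought out. So it also pays on virtual day $t$.
This proves the claim.

The real cost is therefore at most
$F+\sum_j\bigl(2\delta+\mis_j(T_j,S_j)+b\one[T_j>U_j]\bigr)$. By
Lemmas~\ref{lem:decomp} and~\ref{lem:grid},
\[
c(ALG_p)\le c(\pi_{\hp})+\sum_j\Bigl(2\delta+
\min\bigl\{\delta+7b\eta_j/\delta,\ b(4+\ln(b/\delta))\bigr\}\Bigr)
=c(\pi_{\hp})+O(\mathcal B).
\]
Exchanging $p$ and $\hp$ gives $c(OPT_{\hp})\le c(OPT_p)+O(\mathcal B)$, which
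implies the last statement.
\end{proof}

\section{Adapting to the error}

The scheduler can compute the charge of a job as soon as that job stops. If the
charges so far are large, it gives more lookahead to the jobs that start next.

\tunethm*

\begin{proof}
Scale $f$ so that $L=1$. Use the simulation of Lemma~\ref{lem:sim} with
$\alpha=1$, and run the relay with $b=N$ and $\lambda=0$. At its first tick, job
$j$ receives an $\varepsilon_j$-grid, where
\[
\varepsilon_j=\min\Bigl\{1,\max\Bigl\{\frac1{\sqrt n},\frac{W_j}{nN}\Bigr\}\Bigr\},
\qquad
W_j=\Bigl(\sum_{i\text{ already stopped}}Z_i\Bigr)_+,
\qquad Z_i=H_i^+-\varepsilon_iN .
\]
We have $D_j(T_j)\le\varepsilon_jN+N\one[T_j>U_j]$ and
$(T_j-\bar S_j)_+\le\mis_j(T_j,S_j)$. So Lemmas~\ref{lem:sim}
and~\ref{lem:decomp} give
\begin{equation}\label{eq:tune}
c(ALG_p)-c(\pi_{\hp})\le\E\sum_jZ_j+2N\,\E\sum_j\varepsilon_j .
\end{equation}

By Lemma~\ref{lem:grid}, $|Z_j|\le R:=N(5+\ln n)$ and
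$\E[Z_j\mid\mathcal R_j]\le7\eta_j/\varepsilon_j$, and $Z_j=0$ if
$\varepsilon_j=1$. If $\varepsilon_j<1$, then $W_j\le nN\varepsilon_j$. Since
$W_j$ is determined by $\mathcal R_j$, in both cases
\begin{equation}\label{eq:drift}
\E[W_jZ_j\mid\mathcal R_j]\le7nN\eta_j .
\end{equation}

Call a job \emph{open} from its first tick until its stop. At most $m$ jobs are
open at once. Let $d_j$ be the number of other jobs that stop while $j$ is open,
so that $\sum_jd_j\le n(m-1)$. Let $J_k$ be the set of the first $k$ jobs to
open, and let $M_k=\sum_{j\in J_k}Z_j$.

Add up the terms of $M_k$ in the order in which the jobs stop, and let $P_j$ be
the partial sum just before $Z_j$ is added. Every job that stopped before $j$
opened lies in $J_k$, so $|(P_j)_+-W_j|\le d_jR$. Using the inequality
$(P+Z)_+^2\le P_+^2+2P_+Z+Z^2$ at each step, we get
\[
(M_k)_+^2\le\sum_{j\in J_k}\bigl(2W_jZ_j+(2d_j+1)R^2\bigr).
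\]
The event $j\in J_k$ is determined by $\mathcal R_j$. So \eqref{eq:drift} gives
$\E(M_k)_+^2\le\Gamma^2$, where $\Gamma=\sqrt{14nN\eta+2nmR^2}$. In particular,
$\E\sum_jZ_j\le\Gamma$.

The $(k+1)$st job to open has $W_j\le(M_k)_++mR$, and this has mean at most
$2\Gamma$. Hence $N\,\E\sum_j\varepsilon_j\le N\sqrt n+2\Gamma\le3\Gamma$. The
right side of \eqref{eq:tune} is therefore at most $7\Gamma=O(\mathcal B')$. The
last statement follows by exchanging $p$ and $\hp$, as before.
\end{proof}

\section{Consistency vs.\ smoothness tradeoff}

We now hide the errors in the pattern of a random codeword. The code is large
enough that the first day's observations look like a sample from the prediction.
It is also small enough that the full observations reveal the codeword, and by
then the algorithm has committed itself.

\codethm*

\begin{proof}
Let $\zeta<0.01$ be a small constant, fixed below, and let
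$d=\lceil20\delta/\zeta\rceil$. Choose $c_0\le\zeta/2$ small enough that
$d\le\zeta b/6$. We take $C_0$ large in terms of $\zeta$, so that $n$ is large.

\emph{The distributions.} All requests are continuing. Under $\hp$, each $T_j$
equals $1$, $d$ or $2b$, with probabilities $\frac14$, $\frac14$ and $\frac12$.
For $\Theta\subseteq[n]$, the truth $p^\Theta$ sets $T_j=2b$ with probability
$\frac12$. Otherwise it sets $T_j=d$ if $j\in\Theta$, and $T_j=1$ if
$j\notin\Theta$. Thus $\eta_j=(d-1)/4\le C_0\delta$, and $\hp$ is the average of
all the $p^\Theta$. Let $A^*=\{j:T_j=2b\}$ and $B^*=\{j:T_j>1\}$. Under
$p^\Theta$, the set $A^*$ is uniform and $B^*=A^*\cup\Theta$.

\emph{The code.} Let $P_\Theta$ and $P$ be the laws of $B^*$ under $p^\Theta$
and $\hp$. For every $\Theta$ we have $\sum_BP_\Theta(B)^2/P(B)=(4/3)^n$,
because each coordinate contributes a factor $4/3$. Draw
$K=\lfloor2^{0.46n}\rfloor$ independent uniform sets $\Theta_1,\dots,\Theta_K$.
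The expected $\chi^2$-divergence of $\frac1K\sum_iP_{\Theta_i}$ from $P$ is at
most $(4/3)^n/K$. This tends to $0$, since $\log_2(4/3)<0.42$. So we can fix the
sets so that these two laws are within total variation distance $0.1$.

Call a pair $(A,B)$ \emph{marked} if $|A|\le0.51n$ and $B=A\cup\Theta_i$ for
some $i$. Call it \emph{valid} if $A\subseteq B$, $|A|\le(\frac12+\zeta)n$, and
$|A\triangle A'|+|B\triangle B'|>8\zeta n$ for every marked pair $(A',B')$.

Under $\hp$ and given $A^*$, the set $B^*\setminus A^*$ is a uniform subset of
the complement of $A^*$. So $(A^*,B^*)$ is marked with probability at most
$K2^{-0.49n}\le2^{-0.03n}$. A marked pair has at most
$\sum_{i\le8\zeta n}\binom{2n}{i}$ pairs within distance $8\zeta n$, and each of
them is at most $2^{8\zeta n}$ times as likely. Fix $\zeta$ so that the product
of these two factors is at most $2^{0.01n}$. Together with Hoeffding's
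inequality for $|A^*|$, this shows that under $\hp$ the pair $(A^*,B^*)$ is
valid with probability $1-2^{-\Omega(n)}\ge1-1/b$.

\emph{The problem.} The algorithm may \emph{lease} one set $B$, at price $d|B|$.
This serves $B$ for $d$ days, starting on the day of the lease. On a later day
it may \emph{renew} one set $A$ for free, provided that $(A,B)$ is valid. This
serves $A$ forever. No other action has any effect.

\emph{The optimal costs.} Under $\hp$, lease $B^*$ on day $2$ and renew $A^*$ on
day $d+1$. If the pair is not valid, buy out every request. This gives
$c(OPT_{\hp})\le\frac34dn+2n$. Under $p^\Theta$, idle for $d$ days, and then
lease $A^*\cup\Theta'$ for a fresh uniform set $\Theta'$. Renew $A^*$ on the
next day, with the same fallback. This pair has the same law as before, so
$c(OPT_{p^\Theta})\le3dn$.

\emph{Consistency forces an early lease.} Let $B_0$ be the set that the
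algorithm leases if it does so by day $d$, and let $B_0=\emptyset$ otherwise.
Then $B_0$ depends only on $B^*$ and the algorithm's coins. Charge each request
its rent, its buy-out, and $d$ if it is leased. Each request in $B^*\cup B_0$
pays at least $d$. Each request in $A^*\setminus B_0$ pays at least $2d$,
because it is leased after day $d$ or is never served. So the cost is at least
\[
d|B^*|+d|B_0\setminus B^*|+d|A^*\setminus B_0| .
\]
Under $\hp$ and given $B^*$, each member of $B^*$ lies in $A^*$ with probability
$\frac23$. The expected cost is thus at least
$\frac34dn+\frac23d\,\E|B_0\triangle B^*|$. Consistency $\delta n$ now implies
\[
\E|B_0\triangle B^*|\le\frac{3(\delta+2)n}{2d}\le\frac{\zeta n}{4}.
\]
So under $\hp$, we have $|B_0\triangle B^*|\le\zeta n$ with probability at least
$\frac34$.

\emph{An early lease is expensive.} Let the truth be $p^{\Theta_i}$ for a
uniformly random $i$. By the choice of the code and Hoeffding's inequality, with
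probability at least $\frac12$ we have both $|B_0\triangle B^*|\le\zeta n$ and
$\bigl||A^*|-n/2\bigr|\le\zeta n$. On this event $B_0$ is nonempty, so it is the
leased set, and $(A^*,B^*)$ is marked.

If the algorithm renews a set $A$, validity gives $|A\triangle A^*|>7\zeta n$
and $|A|\le|A^*|+2\zeta n$. Hence $|A^*\setminus A|\ge2\zeta n$. The same
inequality holds with $A=\emptyset$ if it renews nothing. A request in
$A^*\setminus A$ is served on at most $d$ of its $2b$ days, so it costs at least
$b$. Therefore the expected cost is at least $\zeta bn$ for some $i$, and the
loss on $p^{\Theta_i}$ is at least $\zeta bn-3dn\ge c_0bn$.
\end{proof}

\appendix

\section{Proof of the two-job lower bound}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Job 2 has size $K$. Job 1 has size $t$ or $4K$, each with probability $\frac12$.
The prediction has $t=1$ and the truth has $t=10\delta$. Thus $\eta\le5\delta$
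and $s(\hp)=(4K-1)/2$. Running job 1 for time $t$, then job 2, and then the rest
of job 1 has expected cost $\frac72K+\frac32t$.

Fix an algorithm, and let $D$ be the work that it does on job 1 before job 2
completes, in the run where job 1 has size $4K$. That run costs at least
$6K+\min(D,3K)$. The run with the same coins in which job 1 has size $t$ costs
at least $K$. If $D<t$ it costs at least $2K$, since job 2 then completes first.

Under the prediction, the loss is thus at least
$\frac12\E\min(D,3K)-\frac32$. Consistency $\delta$ gives
$\E\min(D,3K)\le2\delta+3\le5\delta$, so $\Pr[D<10\delta]\ge\frac12$. Under the
truth, the expected cost is then at least $\frac72K+\frac14K$. The loss is
therefore at least $K/4-15\delta\ge K/8$.
\end{proof}

\end{document}
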